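\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\thetaml}{\widehat{\theta}_{\mathrm{ML}}}
\newcommand{\thetaeb}{\widehat{\theta}_{\mathrm{EB}}}
\newcommand{\thetamix}{\widehat{\theta}_{\mathrm{mix}}}
\newcommand{\omhat}{\widehat{\omega}}
\newcommand{\omstar}{\omega^\star}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\xmse}{\mathrm{XMSE}}
\newcommand{\E}{\mathbb{E}}

\title{A One-Inequality Proof of the Oracle Theorem for XMSE-Aware Empirical
Bayes Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An empirical Bayes (EB) estimator with a badly chosen kernel can be protected
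by mixing it with the maximum likelihood (ML) estimator.  Chen and Zheng
showed that the excess mean squared error (XMSE) of the mixture is quadratic
in the weight, that an explicit oracle weight does at least as well as either
estimator, and that its plug-in version is consistent, with second-order
regret when the oracle weight is interior.  This paper gives a simpler proof.
Oracle optimality, consistency, and the regret rate, originally proved by
three different arguments, are read off from one deterministic inequality for
scalar quadratics.  The proof compares slopes and never estimates the
difference of two ratios, so the interior assumption is not needed.  The same
inequality squares the remainder in the regret along the finite-sample risk
curve and covers the zero-bias boundary.
\end{abstract}

\begin{IEEEkeywords}
Empirical Bayes, excess mean squared error, estimator averaging, oracle
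regret, regularized system identification.
\end{IEEEkeywords}

\section{Introduction}

In linear regression of fixed order, kernel-based empirical Bayes (EB)
estimators typically have the same leading risk term as the maximum likelihood
(ML) estimator.  They are told apart by the excess mean squared error
\cite{ju2026xmse},
\[
  \xmse(\widehat{\theta})
  =
  \lim_{N\to\infty}N^2
  \bigl[\mse(\widehat{\theta})-\mse(\thetaml)\bigr],
\]
which can have either sign.  Chen and Zheng \cite{chen2026} use this quantity
to choose a convex combination of ML and EB.  Their main result, which we call
the oracle theorem, computes the XMSE of the combination, identifies the best
weight, shows that it dominates both estimators, and bounds the loss from
estimating it.  It is spread over Theorems~1, 2, 5, 7, 8, and~9 of
\cite{chen2026}.  Our starting point is that optimality of the oracle weight
is the zero-error case of the regret bound, so one argument proves both.

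This paper makes three contributions.
\begin{enumerate}
  \item We prove the whole oracle theorem from the expansion of a square and
  one scalar inequality.  No outside result is used.
  \item We obtain the regret rate from an explicit bound for each
  realization, without assuming that the oracle weight lies in $(0,1)$.
  \item We show that the same inequality improves the remainder in the
  finite-sample regret from $O(\varepsilon_N)$ to $O(\varepsilon_N^2)$, where
  $\varepsilon_N$ is the error of the XMSE approximation.  It also makes
  thresholding at the zero-bias boundary unnecessary when the estimated
  squared bias is nonnegative.
\end{enumerate}

\section{Related Work}

The XMSE and its decomposition into bias, variance, and hyperparameter terms
are due to Ju \emph{et al.}\ \cite{ju2026xmse}.  It has since been used to
construct Bayes and biased estimators with the second-order risk of a given EB
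estimator \cite{ju2025biased,ju2026robust}.  Choosing combination weights by
minimizing an estimated quadratic risk is much older \cite{bates1969}.
Lavancier and Rochet \cite[Theorem~3.1]{lavancier2016} bound, for each
realization, the distance between such a combination and its oracle over a
closed convex set of weights.  Their bound involves the relative error of an
estimated MSE matrix, whereas the XMSE is a second-order difference of risks.

The closest work is \cite{chen2026}.  The estimator, the weights, the
hypotheses, and the oracle theorem all come from that paper, which contains
the only earlier proof known to us.  Our method also has a standard source.
Inequality \eqref{eq:sign} below is the variational characterization of a
projection \cite{kinderlehrer1980}, and playing quadratic growth against a
gradient error is a basic device of perturbation analysis
\cite[Section~4.4]{bonnans2000}.  Related arguments give fast rates for
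plug-in classifiers \cite{audibert2007} and for the data-driven newsvendor
problem \cite{chenma2024}.  We claim no novelty for the device.  What we add
is the observation that it replaces the separate arguments of \cite{chen2026}
and strengthens their conclusions.

\section{Problem Setup}

The data follow the finite impulse response model
\[
  Y=\Phi\theta_0+E,\qquad E\sim\mathcal{N}(0,\sigma^2I_N),
\]
with a nonrandom $N\times n$ matrix $\Phi$ of rank $n$ such that
$\Phi^\top\Phi/N\to\Sigma\succ0$.  Risk is measured by
$\mse(\widehat{\theta})=\E\|\widehat{\theta}-\theta_0\|_2^2$.  The two
estimators to be mixed are
\[
  \thetaml=(\Phi^\top\Phi)^{-1}\Phi^\top Y,
  \qquad
  \thetaeb=\thetaeb(\widehat{\eta}(\thetaml)),
\]
where $\widehat{\eta}$ is a hyperparameter rule.  Their difference
$d_N=\thetaeb-\thetaml$ is the sum of
\[
  d_{1,N}=\thetaeb(\widehat{\eta}(\theta_0))-\thetaml
  \quad\text{and}\quad
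  d_{2,N}=d_N-d_{1,N}.
\]
We work under Assumption~1 of \cite{chen2026}, dropping the subscript EB from
its constants.

\begin{assumption}[Moment limits]
\label{ass:moments}
The following moments are finite, and for some vector $\mu$ and real numbers
$V$ and $H$,
\begin{enumerate}
  \item[(i)] $N\,\E[d_N]\to\mu$;
  \item[(ii)] $2N^2\,\E\{(\thetaml-\theta_0)^\top d_{1,N}\}\to V$;
  \item[(iii)] $2N^2\,\E\{(\thetaml-\theta_0)^\top d_{2,N}\}\to H$;
  \item[(iv)] $N^2\,\E\|d_N-\E[d_N]\|_2^2\to0$.
\end{enumerate}
\end{assumption}

We write $B=\|\mu\|_2^2$, $C=V+H$, and $q(\omega)=B\omega^2+C\omega$.

\section{Mixed Estimator and Its Weights}

For fixed $\omega\in[0,1]$, the mixed estimator and its risk curve are
\[
\begin{aligned}
  \thetamix(\omega)&=\thetaml+\omega d_N,\\
  \Delta_N(\omega)&=N^2\{\mse(\thetamix(\omega))-\mse(\thetaml)\},
\end{aligned}
\]
and we put $\varepsilon_N=\sup_{\omega\in[0,1]}|\Delta_N(\omega)-q(\omega)|$.
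Let $\Pi_{[0,1]}$ denote clipping to $[0,1]$.  For $b\ge0$ and
$c\in\mathbb{R}$, define
\[
  w(b,c)=
  \begin{cases}
    \Pi_{[0,1]}\bigl(-c/(2b)\bigr), & b>0,\\
    1\{c<0\}, & b=0.
  \end{cases}
\]
The oracle weight of \cite{chen2026} is $\omstar=w(B,C)$.  Given estimates
$\widehat{B}$, $\widehat{V}$, $\widehat{H}$ and positive constants
$\rho_N\downarrow0$, the plug-in weight is
\[
  \omhat=\Pi_{[0,1]}\left(-\frac{\widehat{C}}{2\widehat{B}+\rho_N}\right),
  \qquad
  \widehat{C}=\widehat{V}+\widehat{H},
\]
with any fixed value in $[0,1]$ if the denominator vanishes.  The estimation
error is measured by
\[
  \delta_N=2|\widehat{B}-B|+|\widehat{V}-V|+|\widehat{H}-H|+\rho_N.
\]
The consistency and rate hypotheses of \cite{chen2026} are equivalent to
$\delta_N\xrightarrow{p}0$ and $\delta_N=O_p(r_N)$, respectively.

\section{Main Results}

The argument has two layers.  The first is deterministic: it bounds the loss
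incurred when a weight computed from one quadratic is used on another.  The
second substitutes the true and the estimated coefficients into this bound.

\begin{theorem}[Slope inequality]
\label{thm:slope}
Let $p(\omega)=\beta\omega^2+\gamma\omega$, let $w=w(b,c)$ with $b\ge0$, and
let $\delta\ge2|b-\beta|+|c-\gamma|$.  For every $\omega\in[0,1]$,
\begin{equation}
\label{eq:slope}
  p(w)-p(\omega)\le\delta|w-\omega|-\beta(w-\omega)^2.
\end{equation}
\end{theorem}

\begin{proof}
The slope $2bw+c$ can be positive only if $w=0$, and negative only if $w=1$.
For $b=0$ this is the definition of $w$; for $b>0$ it holds because clipping
raises $-c/(2b)$ only to $0$ and lowers it only to $1$.  Thus
\begin{equation}
\label{eq:sign}
  (2bw+c)(w-\omega)\le0.
\end{equation}
Subtracting this nonpositive number gives
\[
\begin{aligned}
  &p(w)-p(\omega)+\beta(w-\omega)^2=(2\beta w+\gamma)(w-\omega)\\
  &\qquad\le\{2(\beta-b)w+\gamma-c\}(w-\omega)\le\delta|w-\omega|.
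\end{aligned}
\]
\end{proof}

\begin{theorem}[Oracle weight and plug-in regret]
\label{thm:main}
Let Assumption~\ref{ass:moments} hold.
\begin{enumerate}
  \item[(a)] We have $\varepsilon_N\to0$.  In particular,
  $\xmse(\thetamix(\omega))=q(\omega)$ for each $\omega\in[0,1]$.
  \item[(b)] The weight $\omstar$ minimizes $q$ on $[0,1]$, and
  \[
    \xmse(\thetamix(\omstar))\le\min\{0,\xmse(\thetaeb)\}.
  \]
  \item[(c)] Let $B>0$.  If $\delta_N\xrightarrow{p}0$, then
  $\omhat\xrightarrow{p}\omstar$.  If $\delta_N=O_p(r_N)$ for constants
  $r_N\downarrow0$, then
  \[
    \omhat-\omstar=O_p(r_N),\quad q(\omhat)-q(\omstar)=O_p(r_N^2).
  \]
  \item[(d)] If $B>0$ and $\delta_N=O_p(r_N)$ as in (c), then
  $\Delta_N(\omhat)-q(\omstar)$ and $\Delta_N(\omhat)-\Delta_N(\omstar)$ are
  both $O_p(r_N^2)+O(\varepsilon_N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Expanding the square, $\Delta_N(\omega)=B_N\omega^2+C_N\omega$ with
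\[
\begin{aligned}
  B_N&=\|N\E[d_N]\|_2^2+N^2\E\|d_N-\E[d_N]\|_2^2\to B,\\
  C_N&=2N^2\E\{(\thetaml-\theta_0)^\top(d_{1,N}+d_{2,N})\}\to C.
\end{aligned}
\]
Hence $\varepsilon_N\le|B_N-B|+|C_N-C|\to0$.

(b) In \eqref{eq:slope} take $p=q$, $(b,c)=(B,C)$, and $\delta=0$.  This gives
$q(\omstar)\le q(\omega)$ on $[0,1]$, where $\omega=0$ is ML and $\omega=1$ is
EB.

(c) When $2\widehat{B}+\rho_N>0$, take instead
$(b,c)=(\widehat{B}+\rho_N/2,\widehat{C})$, $\delta=\delta_N$, and
$\omega=\omstar$.  With $h=|\omhat-\omstar|$, this gives
\[
  0\le q(\omhat)-q(\omstar)\le\delta_Nh-Bh^2,
\]
and therefore
\begin{equation}
\label{eq:explicit}
  |\omhat-\omstar|\le\frac{\delta_N}{B},
  \qquad
  0\le q(\omhat)-q(\omstar)\le\frac{\delta_N^2}{4B}.
\end{equation}
The condition $2\widehat{B}+\rho_N>0$ follows from $\delta_N<2B$, so
\eqref{eq:explicit} holds with probability tending to one.  All three claims
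follow.

(d) Both quantities are within $2\varepsilon_N$ of $q(\omhat)-q(\omstar)$.
\end{proof}

\begin{remark}[Comparison with the original proof]
\label{rem:comparison}
Part (a) is Theorems~1 and~8 of \cite{chen2026}, and (b) is Theorem~2.  Parts
(c) and (d) contain Theorems~5, 7, and~9, the last two of which also assume
$\omstar\in(0,1)$.  The expansion in (a) and the triangle inequality in (d)
are as in that paper.  The simplification is in (b) and (c), where the
original uses three arguments.
\begin{enumerate}
  \item Optimality is proved by minimizing $q$ directly.
  \item Consistency is proved by convergence of a ratio and the continuous
  mapping theorem.
  \item The rate is proved by passing to the event on which clipping is
  inactive, putting two ratios over a common denominator, bounding the
  numerator and denominator, and using $q'(\omstar)=0$.
\end{enumerate}
Here these become two substitutions into \eqref{eq:slope}.  The first and last
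steps of the third argument are the ones that need an interior weight.  Both
are replaced by \eqref{eq:sign}, which holds whether or not clipping is
active.  If $\widehat{B}\ge0$, as it is for the scaled-kernel estimates of
\cite{chen2026}, then \eqref{eq:explicit} holds for every $N$ and every
realization, and no exceptional event appears at all.
\end{remark}

\section{Finite-Sample and Boundary Consequences}

The proof of the oracle theorem is complete.  Two further substitutions into
\eqref{eq:slope} sharpen it.  The first takes $p$ to be the risk curve itself,
which allows a comparison with the best fixed weight at the actual sample
size.

\begin{corollary}[Transfer with a squared remainder]
\label{cor:transfer}
Under the hypotheses of Theorem~\ref{thm:main}(d), both
\[
  \Delta_N(\omhat)-\min_{\omega\in[0,1]}\Delta_N(\omega)
  \quad\text{and}\quad
  \Delta_N(\omhat)-\Delta_N(\omstar)
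\]
are $O_p(r_N^2)+O(\varepsilon_N^2)$.
\end{corollary}

\begin{proof}
For $g=\Delta_N-q$ we have $B_N-B=2g(1)-4g(1/2)$ and $C_N-C=4g(1/2)-g(1)$, so
\[
  2|B_N-B|+|C_N-C|\le17\varepsilon_N.
\]
Let $N$ be so large that $B_N\ge B/2$.  When $2\widehat{B}+\rho_N>0$,
inequality \eqref{eq:slope} with $p=\Delta_N$ and
$\delta=\delta_N+17\varepsilon_N$ yields
\[
  0\le\Delta_N(\omhat)-\min_{\omega\in[0,1]}\Delta_N(\omega)
  \le\frac{(\delta_N+17\varepsilon_N)^2}{4B_N},
\]
which gives the first claim.  The same bound holds with $\omstar$ in place of
$\omhat$ and $0$ in place of $\delta_N$.  Subtraction gives the second claim.
\end{proof}

The second substitution concerns $B=0$.  For this case \cite{chen2026}
introduces thresholds $\tau_N\downarrow0$ and a weight $\widetilde{\omega}$,
equal to $1\{\widehat{C}<0\}$ when $\widehat{B}\le\tau_N$ and to $\omhat$
otherwise.  The first assertion below is Theorem~12 of that paper.

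\begin{corollary}[Zero-bias boundary]
\label{cor:boundary}
Suppose that $B=0$, $C\ne0$, $\widehat{C}\xrightarrow{p}C$, and
$\Pr(\widehat{B}\le\tau_N)\to1$.  Then
$\Pr(\widetilde{\omega}=\omstar)\to1$.  If $\widehat{B}\ge0$, then also
$\Pr(\omhat=\omstar)\to1$.
\end{corollary}

\begin{proof}
Here $q(w)-q(\omstar)=|C|\,|w-\omstar|$ for $w\in[0,1]$.  So \eqref{eq:slope}
forces $w(b,c)=\omstar$ whenever $b\ge0$ and $2b+|c-C|<|C|$.  On the event
$\widehat{B}\le\tau_N$, apply this with $c=\widehat{C}$, taking $b=0$ for
$\widetilde{\omega}$ and $b=\widehat{B}+\rho_N/2$ for $\omhat$.  In both cases
\[
  2b+|c-C|\le2\tau_N+\rho_N+|\widehat{C}-C|\xrightarrow{p}0.
\]
\end{proof}

\section{Limitations and Future Work}

The original proofs are elementary, and the fixed-weight formula already takes
only the expansion of a square.  We do not shorten that step.  The gain is
that optimality, consistency, and regret now share one argument, under fewer
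hypotheses.  We have not revisited the auxiliary results of \cite{chen2026} on
component estimation (Theorems~3 and~4), exact minimizers of the estimated
criterion (Theorem~6), or kernel selection (Theorems~10 and~11).

As in the original theorem, the moment limits and the accuracy of the
component estimates are hypotheses.  Also as there, $\Delta_N(\omhat)$ is a
deterministic curve evaluated at a random point.  It differs from the excess
risk of $\thetamix(\omhat)$ when the weight and the estimator use the same
data.  Determining that risk is posed as an open problem in \cite{chen2026}
and is not attempted here.

\section{Conclusion}

A weight computed from approximate coefficients loses at most the slope error
times its displacement, less a curvature term.  With exact coefficients this
is the optimality of the oracle weight.  With estimated coefficients it gives
consistency and second-order regret, at the endpoints of the weight interval
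as well as inside it.

\end{document}
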